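\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{mycla}{Claim}
\newtheorem{myexm}{Example}
\newtheorem{remark}{Remark}

\def\M{\mathcal{M}}
\def\A{\mathcal{A}}
\def\R{\mathcal{R}}
\def\OO{\mathcal{O}}
\def\Spec{\mathrm{Spec}}

\title{The Optimal Entropy Rates of Rational Markov Decision Processes under Linear Temporal Logic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which numbers can be the maximum entropy rate of a finite Markov decision process (MDP) with rational transition probabilities that must satisfy a linear temporal logic (LTL) task with probability one. For deterministic systems the optimum is the logarithm of a spectral radius, and by Lind's theorem the possible values are the logarithms of weak Perron numbers. We settle the stochastic case: the possible values are exactly the numbers $\log\lambda$ with $\lambda\geq1$ real algebraic. We then fix the system and vary only the task. A linear-algebraic test on the transition probabilities divides MDPs into \emph{tame} and \emph{wild} ones. For a tame MDP, no Galois conjugate of $\lambda$ exceeds $\lambda$ in modulus, and over all tame MDPs this is the only further restriction. For a wild MDP whose deterministic actions form a strongly connected aperiodic graph, every rate $\log\lambda$ with algebraic $\lambda$, from zero up to the unconstrained optimum, is the optimum under some safety formula over the states. Three states suffice for this, and two do not.
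\end{abstract}

\begin{IEEEkeywords}
Markov Decision Process, Entropy Rate, Linear Temporal Logic, Perron Number.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivations}
\IEEEPARstart{A}{n} autonomous robot that patrols a hostile area has two concerns. It must complete its mission, and it must not let an observer anticipate its moves. Markov decision processes (MDPs) are the standard model of the robot, linear temporal logic (LTL) is a standard language for the mission \cite{baier}, and the entropy rate of the trajectory measures how hard the robot is to predict in the long run. Chen, Li and Yin \cite{cly} combined these ingredients. They maximized the entropy rate over the policies that satisfy an LTL task with probability one (w.p.1), by solving a sequence of convex and linear programs.

Such programs produce a number, but they say little about what kind of number it is. When all actions are deterministic, much more is known. The optimal policy is the maximal-entropy random walk \cite{parry,burda}, and the optimal rate is $\log\lambda$, where $\lambda$ is the spectral radius of a nonnegative integer matrix. Lind \cite{lind} determined exactly which $\lambda$ arise. They are the \emph{weak Perron numbers}, the positive algebraic integers that are at least as large as the modulus of each of their conjugates.

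How much of this picture survives when actions are noisy? Is the optimum still a spectral radius, perhaps of a larger matrix with rational entries? And which levels of unpredictability can a specification impose on one given robot?

\subsection{Our Results}
We consider finite MDPs with rational transition probabilities and write the optimal entropy rate as $\log\lambda$. Our results are as follows.
\begin{enumerate}
\item The numbers $\lambda$ that occur are exactly the real algebraic numbers $\lambda\geq1$ (Theorem~\ref{thm:all}). Each occurs already for a communicating MDP with no task and with probabilities in $\{0,\frac13,\frac12,\frac23,1\}$. In particular, the optimum is in general not the spectral radius of any nonnegative rational matrix.
\item We give a finite test on the transition probabilities that declares an MDP \emph{tame} or \emph{wild}. For a tame MDP and any feasible task, $\lambda$ is \emph{dominant}: no conjugate exceeds it in modulus. Every dominant $\lambda\geq1$ comes from some tame MDP (Theorem~\ref{thm:tame}).
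\item Suppose that an MDP is wild and \emph{steerable}, meaning that its deterministic actions form a strongly connected aperiodic graph, and that tasks may refer to individual states. Then this single MDP attains every algebraic $\lambda$ between $1$ and its unconstrained optimum, as the task ranges over safety formulae (Theorem~\ref{thm:wild}). There is such an MDP with three states, whereas all MDPs with two states are tame.
\end{enumerate}
A steerable MDP therefore obeys a dichotomy. Either its optimum is the spectral radius of a nonnegative rational matrix under every feasible task, or it is subject to no arithmetic restriction beyond algebraicity. Table~\ref{tab:main} lists the resulting classifications.

\begin{table}[t]
\caption{The numbers $\lambda\geq1$ for which $\log\lambda$ is an optimal entropy rate under some LTL task.}
\label{tab:main}
\centering
\begin{tabular}{lll}
\toprule
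Class of rational MDPs & Exact set of $\lambda$ & Source\\
\midrule
deterministic & weak Perron & Lind \cite{lind}\\
probabilities $0,\frac12,1$ & weak Perron & Proposition~\ref{pro:coin}\\
tame & dominant algebraic & Theorem~\ref{thm:tame}\\
all & all real algebraic & Theorem~\ref{thm:all}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
Maximum-entropy problems for Markovian models were studied by Biondi et al.\ \cite{biondi} and by Chen and Han \cite{chenhan}, who approximate the optimal rate by convex programming. Savas et al.\ \cite{savas} added LTL constraints to the total entropy, and \cite{cly} did so for the entropy rate. The recent work \cite{akshay} concerns the entropy of the state distribution at each step, which is a different objective. These works are algorithmic, and they do not describe the set of optimal values. That $\lambda$ is algebraic is the easy part of our results. It follows from the classical optimality conditions for entropy maximization \cite{duffin,csiszar}. The main work lies in the converse and in the dichotomy.

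Our question is modeled on realization theorems in dynamics. Besides Lind's theorem, these include Thurston's theorem that postcritically finite interval maps realize exactly the weak Perron numbers \cite{thurston}, and the characterization of Hochman and Meyerovitch for multidimensional shifts of finite type \cite{hochman}. The entropy of temporal logic formulae \cite{asarinltl} and the values of entropy games \cite{asaringames} are also given by spectral radii of nonnegative integer matrices. None of these models has random transitions with prescribed probabilities.

Several tools are borrowed. The parametrization in Lemma~\ref{lem:wild} is a form of the Horn--Kapranov parametrization of discriminants \cite{kapranov}. It is known in mirror symmetry that the minimum of a Laurent polynomial with positive coefficients need not dominate its other critical values \cite{galkin}, and Example~\ref{exm:small} is an instance of this. The digit expansion in Proposition~\ref{pro:closure} adapts the argument for Pisot bases in \cite{schmidt}. Marker words are a standard device of symbolic dynamics \cite{lindmarcus}.

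\subsection{Organization}
Section~\ref{sec:2} fixes notation, and Section~\ref{sec:3} states the problem and reduces it to a nonlinear eigenvalue equation. Section~\ref{sec:4} defines tame and wild MDPs, which are treated in Sections~\ref{sec:5} and~\ref{sec:6}. Section~\ref{sec:7} applies the results to concrete systems and derives the full classification. Section~\ref{sec:8} lists what remains open.

\section{Preliminary}\label{sec:2}

\subsection{Markov Decision Processes}
An MDP $\M=(S,s_0,A,P)$ has a finite state set $S$, an initial state $s_0$, a finite nonempty action set $A(s)$ at each state, and transition probabilities $P(t\mid s,a)$. \emph{All transition probabilities in this paper are rational.} We identify an action with the vector $P(\cdot\mid s,a)$ and call it \emph{deterministic} if this vector is a point mass. The MDP is \emph{communicating} if the digraph of its possible transitions is strongly connected. A policy chooses actions at random and may use the whole history.

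The \emph{action polytope} $\Delta_s$ is the convex hull of the actions at $s$. A polytope counts as a face of itself. For $D\subseteq S$, let $\Delta_s[D]$ be the set of points of $\Delta_s$ that vanish outside $D$. This is a face of $\Delta_s$, and it is the convex hull of the actions supported in $D$. The \emph{support} of a polytope is the union of the supports of its points.

For vectors we write $\Sigma x=\sum_t x_t$ and $z^q=\prod_{t:q_t\neq0}z_t^{q_t}$. Quotients, logarithms and absolute values of vectors are taken coordinatewise. Logarithms have base $2$.

\subsection{Entropy Rate under LTL Tasks}
LTL formulae are built from atomic propositions with Boolean connectives and the operators next ($\bigcirc$) and until, and $\square$ abbreviates always \cite{baier}. \emph{We take the states themselves as the atomic propositions.} Tasks over any other labeling are included, since a label is a disjunction of states.

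The entropy rate of a policy is $\limsup_k\frac1kH(X_0,\dots,X_k)$, where $X_k$ is the state at time $k$ and $H$ is Shannon entropy. A task $\varphi$ is \emph{feasible} if some policy satisfies it w.p.1. In that case $\nabla H_\varphi(\M)$ denotes the supremum of the entropy rates of such policies. We put
\[
\Lambda(\M,\varphi)=2^{\nabla H_\varphi(\M)},\qquad \Lambda(\M)=\Lambda(\M,\mathit{true}).
\]

\subsection{Algebraic Numbers}
\begin{mydef}[\bf Dominant Numbers]\upshape
A real algebraic number $\lambda>0$ is \emph{dominant} if $|\lambda'|\leq\lambda$ for each of its conjugates $\lambda'$ over $\mathbb{Q}$. A dominant algebraic integer is a \emph{weak Perron number}. It is a \emph{Perron number} if $|\lambda'|<\lambda$ for all conjugates $\lambda'\neq\lambda$.
\end{mydef}

We use two published facts.
\begin{itemize}
\item[(F1)] Every Perron number is the spectral radius of a primitive nonnegative integer matrix \cite{lind}, and every weak Perron number has a power that is a Perron number \cite{boyd}. Consequently, the weak Perron numbers are the positive spectral radii of irreducible nonnegative integer matrices. By scaling, the dominant numbers are the positive spectral radii of nonnegative rational matrices.
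\item[(F2)] Call a subset of $\mathbb{R}^n$ \emph{definable} if it is described by a first-order formula built from polynomial inequalities with rational coefficients. Every nonempty definable set contains a point with algebraic coordinates \cite{bcr}.
\end{itemize}

\section{Problem Formulation}\label{sec:3}

\begin{myprob}[\bf Attainable Entropy Rates]
Describe the \emph{spectrum}
\[
\Spec(\M)=\{\Lambda(\M,\varphi)\mid\varphi\text{ is a feasible LTL task}\}
\]
of an MDP $\M$, and the union of the spectra of all MDPs.
\end{myprob}

Clearly $\Spec(\M)\subseteq[1,\Lambda(\M)]$. To say more, we first describe one step of the optimization. Let $\Pi$ be a polytope of probability vectors with rational vertices and support $D$. For $z\in\mathbb{R}_{>0}^D$, define
\[
G_\Pi(z)=\max_{q\in\Pi}\,(z/q)^q=\max_{q\in\Pi}\,2^{H(q)+q\cdot\log z}.
\]
This function is monotone and homogeneous of degree one. If $\Pi$ is the full simplex on $D$, then $G_\Pi(z)=\Sigma z$. We abbreviate $G_{\Delta_s}$ to $G_s$.

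\begin{mylem}\label{lem:local}
We have $G_\Pi(z)=g$ if and only if there is $x\in\mathbb{R}^D_{>0}$ such that $\Sigma x=g$, $x/g\in\Pi$ and
\begin{equation}\label{eq:kkt}
(z/x)^q\leq1\quad\text{for all }q\in\Pi,
\end{equation}
with equality on the smallest face of $\Pi$ containing $x/g$. In that case $x/g$ is the unique maximizer. The graph of $z\mapsto(g,x)$ is definable, so $g$ and $x$ are algebraic whenever $z$ is.
\end{mylem}

\begin{mylem}\label{lem:eigen}
Suppose that $\lambda>0$ and $z\in\mathbb{R}_{>0}^S$ satisfy
\begin{equation}\label{eq:eigen}
G_s(z)=\lambda z_s\quad\text{for all }s\in S.
\end{equation}
Then $\Lambda(\M)=\lambda$ for every initial state, and the stationary policy that plays the maximizers is optimal. If $\M$ is communicating, then \eqref{eq:eigen} has an algebraic solution $(\lambda,z)$, and this policy induces an irreducible chain.
\end{mylem}

The next statement reduces general tasks to the communicating case. The decomposition into accepting end components is that of \cite{cly}. We include a proof because our policies may depend on the history.

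\begin{mypro}\label{pro:product}
Let $\varphi$ be feasible for $\M$. There are communicating MDPs $E_1,\dots,E_r$, whose action polytopes are copies of faces of action polytopes of $\M$, and a rational probability vector $\pi$, such that
\[
\Lambda(\M,\varphi)=\prod_{j=1}^r\Lambda(E_j)^{\pi_j}.
\]
In particular, $\Lambda(\M,\varphi)$ is algebraic.
\end{mypro}

These three statements are proved in the Appendix.

\section{Classification of Action Polytopes}\label{sec:4}

\subsection{Definitions of Tame and Wild MDPs}
A \emph{circuit} of a linear subspace $L$ is a nonzero vector of $L$ whose support is minimal under inclusion.

\begin{mydef}[\bf Tame and Wild MDPs]\upshape
A face of an action polytope is \emph{wild} if its linear span has a circuit $e$ with both positive and negative entries and with $\Sigma e\neq0$. Otherwise it is \emph{tame}. An MDP is wild if one of its action polytopes has a wild face, and tame otherwise.
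\end{mydef}

There are finitely many faces, and finitely many circuits up to scaling, so this is a finite test.

\begin{myexm}\label{exm:tame}\upshape
All faces of $\Delta_s$ are tame if the actions at $s$ have pairwise disjoint supports, or if at most one of them is not deterministic, or if $s$ has at most two successors. In each case no circuit has entries of both signs. Thus deterministic MDPs, Markov chains and two-state MDPs are tame.
\end{myexm}

\begin{myexm}\label{exm:edge}\upshape
Consider an edge with endpoints $p$ and $q$, and the ratios $p_t/q_t\in[0,\infty]$ over its support. The circuits are the multiples of $p-\rho q$, where $\rho$ is one of these ratios (read as $q$ when $\rho=\infty$). Such a vector has both signs exactly when $\rho$ is neither the smallest nor the largest ratio, and its sum is then $1-\rho$. So the edge is wild exactly when some intermediate ratio differs from $1$.
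\end{myexm}

\subsection{Properties of Tame and Wild Faces}
On a tame face, cancellation between coordinates gives no advantage.

\begin{mylem}\label{lem:tame}
Let $L$ be the span of a tame face, and let $x\in L\otimes\mathbb{C}$ satisfy $\Sigma x\neq0$. Then there is a probability vector $q\in L$ with $|\Sigma x|\,q_t\leq|x_t|$ for all $t$.
\end{mylem}
\begin{proof}
Multiply $x$ by a complex number of modulus one so that $\Sigma x>0$, and let $y\in L$ be its real part. Then $\Sigma y=|\Sigma x|$ and $|y|\leq|x|$. By \cite{rockafellar}, $y$ is a sum of circuits whose nonzero entries have the same signs as the corresponding entries of $y$. Let $y^+$ be the sum of the nonnegative ones, so that $0\leq y^+\leq|y|$. Each remaining circuit is nonpositive or, by tameness, has sum zero. Hence $\Sigma y^+\geq\Sigma y$, and $q=y^+/\Sigma y^+$ works.
\end{proof}

On a wild face, one step of the optimization can raise the degree of a polynomial.

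\begin{mylem}\label{lem:wild}
Let $F$ be a wild face of $\Delta_s$ with support $D$, and let $G=G_{\Delta_s[D]}$. There are polynomials $f_t$ $(t\in D)$ and $g$, with integer coefficients and positive constant terms, such that $\deg f_t<\deg g$ for all $t$ and
\begin{equation}\label{eq:identity}
G\big((f_t(\tau))_{t\in D}\big)=g(\tau)\quad\text{for all real $\tau$ near }0.
\end{equation}
\end{mylem}
\begin{proof}
Let $L\subseteq\mathbb{R}^D$ be the span of $F$. Let $e$ be an integer circuit with both signs and $\Sigma e\neq0$, and let $C$ be its support. We choose three more integer vectors.

First, $L\cap\mathbb{R}^C=\mathbb{R}e$, so the projection of $L^\perp$ to the coordinates in $C$ is the hyperplane orthogonal to $e$. Since $e$ has both signs, this hyperplane contains a strictly negative rational vector. Hence there is an integer $w\in L^\perp$ with $w_t\leq-1$ on $C$. Second, $F$ is a face of $\Delta_s[D]$, which lies in the hyperplane $\Sigma q=1$. So there is an integer $u$ with $u\cdot q=0$ on $F$ and $u\cdot q<0$ at all other vertices of $\Delta_s[D]$. Third, let $p$ be an integer vector that is a positive multiple of a relative interior point of $F$.

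Take an integer $m$ larger than all $|u_t|$ and $|w_t|$, and put
\[
x=p+\tau^me,\qquad z_t=2^{u_t}(1+\tau)^{w_t}x_t .
\]
For small $|\tau|$, the point $x/\Sigma x$ lies in the relative interior of $F$. Moreover $(z/x)^q=2^{u\cdot q}(1+\tau)^{w\cdot q}$ equals $1$ on $F$ and is less than $1$ at the other vertices. Lemma~\ref{lem:local} gives $G(z)=\Sigma x$.

Let $f_t=2^m(1+\tau)^mz_t$ and $g=2^m(1+\tau)^m\Sigma x$. These are integer polynomials, and \eqref{eq:identity} holds by homogeneity. Since $\Sigma e\neq0$, we have $\deg g=2m$. The degree of $f_t$ is $2m+w_t$ for $t\in C$ and $m+w_t$ otherwise. Both are less than $2m$.
\end{proof}

\section{Solution for Tame MDP}\label{sec:5}

\begin{mythm}\label{thm:tame}
If $\M$ is tame, then every element of $\Spec(\M)$ is dominant. Conversely, every dominant $\lambda\geq1$ equals $\Lambda(\M)$ for some tame communicating MDP $\M$.
\end{mythm}
\begin{proof}
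Products of nonnegative rational powers of dominant numbers are dominant. By Proposition~\ref{pro:product}, it thus suffices to treat $\lambda=\Lambda(\M)$ for a tame communicating $\M$. Let $z$ be an algebraic solution of \eqref{eq:eigen}, and let $\sigma$ be an automorphism of $\overline{\mathbb{Q}}$. Choose a state $s$ that maximizes $|\sigma z_s|/z_s$, and call the maximum $m$.

Apply Lemma~\ref{lem:local} at $s$. It gives an algebraic vector $x$ with $\Sigma x=\lambda z_s$. Let $L$ be the span of the smallest face containing $x/\Sigma x$. Since $q\mapsto q\cdot\log(z/x)$ is linear, $(z/x)^q=1$ for all $q\in L$. For integer $q$ this is a monomial identity, which $\sigma$ preserves. Integer vectors span $L$, so
\[
|\sigma z|^q=|\sigma x|^q\quad\text{for all }q\in L.
\]
As $L$ is defined by rational equations, $\sigma x\in L\otimes\mathbb{C}$. Let $q$ be the vector that Lemma~\ref{lem:tame} gives for $\sigma x$. Then
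\begin{align*}
|\sigma\lambda|\,|\sigma z_s|&=|\Sigma\sigma x|\leq(|\sigma x|/q)^q=(|\sigma z|/q)^q\\
&\leq m\,(z/q)^q=m\,(x/q)^q\leq m\,\Sigma x=\lambda|\sigma z_s|,
\end{align*}
where the last inequality is the weighted AM--GM inequality. Hence $|\sigma\lambda|\leq\lambda$. The converse is proved in the Appendix.
\end{proof}

Fair coins add no new values to those of deterministic systems.

\begin{mypro}\label{pro:coin}
MDPs with probabilities in $\{0,\frac12,1\}$ are tame, and the union of their spectra is the set of weak Perron numbers.
\end{mypro}
\begin{proof}
The vertices of a face have the form $(\mathbf{1}_t+\mathbf{1}_{t'})/2$. Regard them as the edges of a graph on the support, with a loop when $t=t'$. The space $L^\perp$ is spanned by the vectors $\mathbf{1}_{C}-\mathbf{1}_{C'}$, where $(C,C')$ ranges over the pairs of sides of the bipartite components. So the circuits with both signs are multiples of vectors $\mathbf{1}_t-\mathbf{1}_{t'}$, and the face is tame.

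For integrality, we may again assume that $\M$ is communicating. In the notation of the last proof, $\log(z/x)\in L^\perp$. Thus $x=z$ on the non-bipartite components. On a bipartite component, writing $x(C)=\sum_{t\in C}x_t$, we have $x(C)=x(C')$ and $x(C)x(C')=z(C)z(C')$. Therefore $\lambda z_s$ is a sum of terms $z_t$ and $2\sqrt{z(C)z(C')}$. Take any non-archimedean absolute value on $\overline{\mathbb{Q}}$ and a state $s$ maximizing $|z_s|$. The ultrametric inequality gives $|\lambda|\leq1$. So $\lambda$ is an algebraic integer, and it is dominant by Theorem~\ref{thm:tame}.

Conversely, by (F1) a weak Perron number is the spectral radius of a strongly connected multigraph. Taking its edges as states gives a deterministic MDP, for which \eqref{eq:eigen} is the linear eigenvalue equation.
\end{proof}

\section{Solution for Wild MDP}\label{sec:6}

\begin{mydef}[\bf Steerable MDPs]\upshape
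An MDP with at least two states is \emph{steerable} if there is $\ell\geq1$ such that deterministic actions lead from any state to any state in exactly $\ell$ steps. Equivalently, the graph of its deterministic actions is strongly connected and aperiodic.
\end{mydef}

\begin{mythm}\label{thm:wild}
If $\M$ is wild and steerable, then $\Spec(\M)$ is the set of all real algebraic numbers in $[1,\Lambda(\M)]$. Each of them is attained by a task $\psi_0\wedge\square\psi_1$, where $\psi_0$ and $\psi_1$ use no temporal operator other than $\bigcirc$.
\end{mythm}

\subsection{General Ideas}
A safety task can forbid successors as a function of the history, and so it can carve a new MDP out of the unfolding of $\M$. We carve it so that \eqref{eq:eigen} holds with the prescribed $\lambda$.

\textbf{Step 1:} We build four small trees of paths. They multiply by a constant below one, multiply by a constant above one, add, and apply the function $G$ of Lemma~\ref{lem:wild}.

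\textbf{Step 2:} We find finitely many \emph{seed} values from which these operations produce every positive element of a ring. The obstacle is that each operation also multiplies its result by an unwanted constant, whose conjugates and denominators accumulate. Lemma~\ref{lem:wild} lets us multiply a perturbation by a number $\tau$ at a cost that does not depend on $\tau$. We choose $\tau$ with conjugates and denominators that outgrow this cost.

\textbf{Step 3:} The seeds lie in the ring, so they can be reproduced from themselves. This closes the trees into a finite graph, which we describe in LTL.

Until the proof of Theorem~\ref{thm:wild}, fix a wild steerable $\M$ and an algebraic number $\lambda$ with $1<\lambda<\Lambda(\M)$. Fix also $s$, $D$, $G$, $f_t$ and $g$ as in Lemma~\ref{lem:wild}, and put $n=\deg g$.

\subsection{Construction of Plans}
\begin{mydef}[\bf Plans]\upshape
A \emph{plan} is a finite rooted tree whose nodes are labeled by states, with the following properties. The root and the leaves are labeled $s_0$. The children of an inner node with label $s'$ have distinct labels, which form a union $D'$ of supports of actions at $s'$. Each leaf carries a positive \emph{value}. The value of an inner node is $\lambda^{-1}G_{\Delta_{s'}[D']}(z)$, where $z$ lists the values of its children. The value of the plan is that of its root.
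\end{mydef}

An \emph{excursion} is a word of states that starts with $s_0$ and contains no other $s_0$. A \emph{branch} of a plan is the word read from the root to a leaf, with the last $s_0$ omitted. It splits uniquely into excursions. Steerability gives two different deterministic closed paths of length $2\ell$ at $s_0$. So we can fix two different excursions $c,c'$, each of which is traversed, up to the return to $s_0$, by deterministic actions. Put $d=|c'|+2\ell+1$ and $\kappa=\lambda^{-d}<1$.

\begin{mylem}\label{lem:templates}
There are an algebraic number $\alpha>1$ and four plans, called \emph{templates}, all of whose branches start with $c'$, whose values as functions of their leaf values are
\begin{equation}\label{eq:ops}
\kappa x,\qquad\kappa(x+y),\qquad\kappa G(z),\qquad\alpha x.
\end{equation}
In the last one, all leaves carry the same value $x$.
\end{mylem}
\begin{proof}
Each template first follows $c'$. The first continues along one deterministic closed path of length $2\ell+1$. The second continues along two different such paths. At the node where they part, both point masses are available, so the values add. The third steers to $s$ in $\ell$ steps, branches into $D$, and steers back in $\ell$ steps.

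The fourth allows all transitions for $k$ steps and then steers back in $\ell$ steps. Let $z$ solve \eqref{eq:eigen} for $\M$ itself, with eigenvalue $\Lambda(\M)$ and $\max_tz_t=1$. By monotonicity,
\[
\alpha\geq\lambda^{-|c'|-\ell}\,(\Lambda(\M)/\lambda)^k\,z_{s_0},
\]
which exceeds $1$ for large $k$. By Lemma~\ref{lem:local}, $\alpha$ is algebraic.
\end{proof}

For a finite set $Z$ of positive numbers, let $\R=\R(Z)$ be the closure of $Z$ under the four operations \eqref{eq:ops}. Every element of $\R$ is the value of a plan that has leaf values in $Z$ and is assembled by attaching templates to the leaves of templates.

To represent numbers of either sign, define for $W>0$
\[
\A(W)=\{x\in\mathbb{R}\mid W,\ W(1+x),\ W(1-x)\in\R\}.
\]
Its elements satisfy $|x|<1$. By the first two operations, $\kappa^b$ times a nonempty sum of at most $2^b$ elements of $\R$ lies in $\R$. Let $x_1,\dots,x_l\in\A(W)$ with $l\geq1$, and let $a_0\geq1$ and $a_1,\dots,a_l$ be integers with $\sum_{i\geq1}|a_i|\leq a_0\leq2^b$. Summing $a_0$ terms of the forms $W$ and $W(1\pm x_i)$ gives
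\begin{equation}\label{eq:sum}
\kappa^bW\Big(a_0+\sum_{i=1}^la_ix_i\Big)\in\R.
\end{equation}

\begin{mycla}\label{cla:raise}
There are a rational $\epsilon\in(0,1)$ and a positive $\gamma\in\mathbb{Q}(\lambda)$, both independent of $Z$, such that for all $W>0$:
\begin{enumerate}
\item[(i)] if $x\in\A(W)$, then $x,\epsilon x\in\A(\gamma W)$;
\item[(ii)] if $\tau,\dots,\tau^n$ and $x,x\tau,\dots,x\tau^{n-1}$ lie in $\A(W)$, then $\epsilon x\tau^n\in\A(\gamma W)$.
\end{enumerate}
\end{mycla}
\begin{proof}
For a positive integer $Q$, consider the integer polynomials
\begin{align*}
F_t^\pm(X,T)&=(Q\pm X)\,Q^nf_t(T/Q),\\
U^\pm(X,T)&=(Q\pm X)\,Q^ng(T/Q).
\end{align*}
Their constant terms are at least $Q^{n+1}$, and their other coefficients are $O(Q^n)$. Fix $Q$ so large that \eqref{eq:identity} holds on $[-1/Q,1/Q]$, and that the constant term of each $F_t^\pm$ exceeds the sum of the absolute values of its other coefficients. Write
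\[
U^\pm=\pm g_nXT^n+J^\pm,
\]
where $g_n$ is the leading coefficient of $g$. Fix an integer $a$ larger than the sum of the absolute values of the coefficients of $U^\pm$. Fix $b$ so that $2^b$ exceeds $a$ and all the constant terms. Put $\epsilon=|g_n|/a$ and $\gamma=a\kappa^{b+2}$.

Part (i) is \eqref{eq:sum} with exponent $b+2$, with $a_0=a$, and with $a_1\in\{0,\pm a,\pm g_n\}$.

For (ii), note that $\deg f_t<n$. So every nonconstant monomial of $F_t^\pm$ and of $J^\pm$, evaluated at $(x,\tau)$, lies in $\A(W)$. By \eqref{eq:sum},
\[
\kappa^bWF_t^\pm(x,\tau)\in\R,\qquad\kappa^{b+1}W\big(a-J^\pm(x,\tau)\big)\in\R.
\]
Apply the third operation to the numbers on the left. By \eqref{eq:identity} and homogeneity, it yields $\kappa^{b+1}WU^\pm(x,\tau)$. Adding the number on the right, by the second operation, yields $\kappa^{b+2}W(a\pm g_nx\tau^n)$. These are the two numbers $\gamma W(1\pm\epsilon x\tau^n)$.
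\end{proof}

\begin{mypro}\label{pro:closure}
There are a subring $\OO\subset\mathbb{R}$ containing $\lambda$ and a finite set $Z$ of positive elements of $\OO$ such that $\R(Z)$ contains every positive element of $\OO$.
\end{mypro}
\begin{proof}
\textbf{The ring:} Choose integers $j,h\geq1$ such that $\delta:=\kappa^j\gamma<\frac12$ and $\alpha^h\delta\geq1$. Let $K=\mathbb{Q}(\lambda,\alpha)\subset\mathbb{R}$, with ring of integers $\OO_K$. Choose an integer $N\geq2$ such that $\OO:=\OO_K[1/N]$ contains $\lambda$, $1/\alpha$, $1/\delta$ and $1/\epsilon$.

Let $V$ consist of the places of $K$ that divide $N$, together with the archimedean places other than the given embedding $K\subset\mathbb{R}$. Put $\|x\|=\max_{v\in V}|x|_v$, where $|x|_v$ is the ordinary modulus at an archimedean place. Then $\|\cdot\|$ is subadditive and submultiplicative, and $\|a\|\leq a$ for integers $a\geq0$. Let
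\[
B=\max\{1,\|1/\alpha\|\}^h\cdot\max\{1,\|1/\delta\|\}.
\]
By Dirichlet's $S$-unit theorem \cite{neukirch}, the logarithms of the absolute values of the units of $\OO$, taken at $V$ and at the given embedding, form a full lattice in the hyperplane given by the product formula. So some unit has $|\cdot|_v<1$ for all $v\in V$, and hence has modulus greater than $1$ in $\mathbb{R}$. A high even power $\beta$ of it satisfies
\[
\beta>1/\epsilon,\qquad\|\beta\|\leq1/(2B).
\]
Put $\theta=1/\beta$ and $\tau=\theta/\epsilon$. Both lie in $\OO\cap(0,1)$.

\textbf{The digits:} Let $\Omega$ consist of the numbers $a\theta$ with $a$ an integer in $[0,\beta)$, together with all $x\in\OO\cap[0,1)$ such that $\|x\|\leq2\beta+1$. The latter lie in a fixed fractional ideal and have bounded conjugates. So $\Omega$ is a finite subset of $\OO\cap[0,1)$.

We claim that every $x\in\OO\cap[0,1)$ with $\|x\|\leq(2B)^k$ has an expansion
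\begin{equation}\label{eq:digits}
x=\sum_{l=0}^kr_l\theta^l,\qquad r_l\in\Omega.
\end{equation}
Indeed, let $x_0=x$, $a_l=\lfloor\beta x_l\rfloor$ and $x_{l+1}=\beta x_l-a_l$. Then $\|x_{l+1}\|\leq\|\beta\|\|x_l\|+\beta$. Hence $\|x_k\|\leq\|\beta\|^k\|x\|+2\beta\leq1+2\beta$. Take $r_l=a_l\theta$ for $l<k$ and $r_k=x_k$.

\textbf{The seeds:} Let $Z$ consist of the numbers
\[
1\pm\tau^i\ \ (1\leq i\leq n),\qquad1\pm r\tau^i\ \ (r\in\Omega,\ 0\leq i<n).
\]
They are positive elements of $\OO$, and $1\in Z$. We show by induction on $k$ that $\A(\gamma^k)$ contains $\tau,\dots,\tau^n$ and all $r\theta^k\tau^i$ with $r\in\Omega$ and $0\leq i<n$. For $k=0$ this is the definition of $Z$. In the inductive step, the powers of $\tau$ are kept by Claim~\ref{cla:raise}(i). Moreover $r\theta^{k+1}\tau^i=\epsilon\,r\theta^k\tau^{i+1}$, which is covered by part (i) if $i+1<n$ and by part (ii) if $i+1=n$. Using part (i) again, we obtain
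\begin{equation}\label{eq:powers}
r\theta^l\in\A(\gamma^k)\quad\text{for all }r\in\Omega\text{ and }0\leq l\leq k.
\end{equation}

\textbf{The target:} Let $y\in\OO$ be positive. For large $k$,
\[
y\delta^{-k}\geq k+1>y\geq y\delta^{-k}\alpha^{-hk}.
\]
So there is an integer $i$ with $0\leq i<hk$ such that
\[
\xi:=y\delta^{-k}\alpha^{-i}\in\big[k+1,\ \alpha(k+1)\big).
\]
We have $\xi\in\OO$, and for large $k$,
\[
\|\xi-\lfloor\xi\rfloor\|\leq\|y\|B^k+\alpha(k+1)\leq(2B)^k.
\]
By \eqref{eq:digits}, $\xi=\lfloor\xi\rfloor+\sum_{l=0}^kr_l\theta^l$ with $r_l\in\Omega$. For large $k$ we also have $k+1\leq\lfloor\xi\rfloor\leq2^{jk}$. By \eqref{eq:powers}, we may apply \eqref{eq:sum} with $W=\gamma^k$, $b=jk$, $a_0=\lfloor\xi\rfloor$ and all other coefficients equal to $1$. It gives $\delta^k\xi\in\R$. Multiplying $i$ times by $\alpha$ gives $y\in\R$.
\end{proof}

\subsection{Correctness Proof}
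For a word $w=w_0\cdots w_{l-1}$ of states, let
\[
[w]=\bigcirc^{l}s_0\wedge\bigwedge_{i<l}\bigcirc^{i}w_i.
\]
This formula says that the path begins with $w$ followed by $s_0$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:wild}]
One inclusion is Proposition~\ref{pro:product}. For the other, the task $\mathit{true}$ attains $\Lambda(\M)$. The task $[c]\wedge\square([c]\to[cc])$ has the single model $c^\omega$ and attains $1$. So let $\lambda$ be algebraic with $1<\lambda<\Lambda(\M)$, and let $Z=\{\zeta_1,\dots,\zeta_r\}$ be given by Proposition~\ref{pro:closure}.

Let $I$ bound the number of excursions in any branch of a template, and define the \emph{markers} $m_i=c'c^{I+i}c'$ for $1\leq i\leq r$. The number $\zeta_i\lambda^{|m_i|}$ is a positive element of $\OO$. So it is the value of a plan $\mathcal{T}_i$ assembled from templates, with leaf values in $Z$. Prefixing the deterministic path $m_i$ gives a plan $\mathcal{T}_i'$ of value $\zeta_i$. For a branch $w$ of $\mathcal{T}_i$, let $\zeta_{\iota(i,w)}$ be the value of its leaf. The task is
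\[
\varphi=[m_1]\wedge\square\bigwedge_{i=1}^r\Big([m_i]\to\bigvee_{w\text{ branch of }\mathcal{T}_i}[m_i\,w\,m_{\iota(i,w)}]\Big).
\]

We claim that the models of $\varphi$ are exactly the sequences
\begin{equation}\label{eq:models}
m_{i_0}w_0\,m_{i_1}w_1\cdots,
\end{equation}
where $i_0=1$, $w_k$ is a branch of $\mathcal{T}_{i_k}$, and $i_{k+1}=\iota(i_k,w_k)$. Every model has this form, by induction on $k$. Conversely, consider a sequence \eqref{eq:models} and split it into excursions. Each $w_k$ is a concatenation of template branches, and each of these starts with $c'$. So $w_k$ has no run of $I$ consecutive copies of $c$. Markers begin and end with $c'$, so the only longer runs are those inside markers, and their lengths identify the markers. Hence $[m_i]$ holds exactly where one of the displayed copies of $m_i$ starts, and the sequence satisfies $\varphi$.

Now take the disjoint union of the plans $\mathcal{T}_i'$, and identify each leaf of value $\zeta_i$ with the root of $\mathcal{T}'_i$. At each node, allow the actions of $\M$ that are supported in the labels of its children. This defines a finite MDP $\M'$, which starts at the root of $\mathcal{T}_1'$. The identified nodes have equal values, so the node values are well defined. By the definition of a plan, they satisfy \eqref{eq:eigen} for $\M'$ with eigenvalue $\lambda$.

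The sequences \eqref{eq:models} are the label sequences of the infinite paths of $\M'$. Since children have distinct labels, a finite path of $\M'$ and its label sequence determine each other. An action that $\M'$ does not allow produces, with positive probability, a prefix of no sequence \eqref{eq:models}. So the policies of $\M$ that satisfy $\varphi$ w.p.1 correspond to the policies of $\M'$, with the same entropies. Lemma~\ref{lem:eigen} gives $\Lambda(\M,\varphi)=\Lambda(\M')=\lambda$.
\end{proof}

\begin{mycor}[\bf Dichotomy]
For a steerable MDP $\M$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\M$ is tame;
\item[(ii)] every element of $\Spec(\M)$ is the spectral radius of a nonnegative rational matrix;
\item[(iii)] $\Spec(\M)$ omits an algebraic number in $[1,\Lambda(\M)]$.
\end{enumerate}
\end{mycor}
\begin{proof}
Theorem~\ref{thm:tame} and (F1) give (i)$\Rightarrow$(ii). Choosing at random between two deterministic closed paths of equal length shows that $\Lambda(\M)>1$. So $[1,\Lambda(\M)]$ contains a number $a-b\sqrt2$ with positive rationals $a,b$. It is not dominant, which gives (ii)$\Rightarrow$(iii). Theorem~\ref{thm:wild} gives (iii)$\Rightarrow$(i).
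\end{proof}

\begin{remark}\upshape
Theorem~\ref{thm:wild} needs some assumption beyond wildness. If every action has full support, then a task that holds w.p.1 under one policy holds w.p.1 under all of them, and the spectrum is a single point. We do not claim that steerability is the weakest possible assumption.
\end{remark}

\section{Case Studies}\label{sec:7}

\subsection{Case Study 1: Three States and More}
For $N\geq3$, let $\mathcal{U}_N$ have the states $1,\dots,N$. From each state other than $N$, one can move deterministically to any state. State $N$ has three actions, whose distributions on the states $1,2,3$ are
\begin{equation}\label{eq:gate}
(1,0,0),\qquad(\tfrac12,\tfrac12,0),\qquad(\tfrac23,0,\tfrac13).
\end{equation}
Passing through state $1$ shows that $\mathcal{U}_N$ is steerable with $\ell=2$. The three actions span a triangle. On the edge between the last two, the ratios of Example~\ref{exm:edge} are $\frac34$, $\infty$ and $0$, so $\mathcal{U}_N$ is wild. Moving uniformly among the first $N-1$ states shows that $\Lambda(\mathcal{U}_N)\geq N-1$.

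In particular, the three-state MDP $\mathcal{U}_3$ attains every algebraic number in $[1,2]$. One task gives it the optimal rate $\log\frac{102}{101}$, although the prime $101$ appears nowhere in the system. Another gives it the rate $\log(3-\sqrt2)$, although the conjugate $3+\sqrt2$ exceeds the number of states. By Example~\ref{exm:tame} and Theorem~\ref{thm:tame}, no two-state MDP attains the latter.

\begin{mythm}\label{thm:all}
For a real number $\lambda\geq1$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\log\lambda$ is the optimal entropy rate of an MDP with rational probabilities under a feasible LTL task;
\item[(ii)] $\lambda$ is algebraic;
\item[(iii)] $\log\lambda$ is the unconstrained optimal entropy rate of a communicating MDP with probabilities in $\{0,\frac13,\frac12,\frac23,1\}$.
\end{enumerate}
\end{mythm}
\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Proposition~\ref{pro:product}. Assume (ii). For $\lambda=1$ take a single state. Otherwise apply the proof of Theorem~\ref{thm:wild} to $\mathcal{U}_N$ with $N>\lambda+1$. A bottom strongly connected component of the resulting $\M'$ is a communicating MDP. It uses only probabilities of $\mathcal{U}_N$ and still satisfies \eqref{eq:eigen}, so Lemma~\ref{lem:eigen} gives (iii).
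\end{proof}

By Proposition~\ref{pro:coin}, the denominator $3$ cannot be dropped from (iii). The failure of dominance can also be checked by hand.

\begin{myexm}\label{exm:small}\upshape
Give a state $s$ only the last two actions in \eqref{eq:gate}, leading to three new states. Connect these back to $s$ by $1$, $6$ and $1$ deterministic paths of length two, respectively. Let $y\approx0.384$ be the positive root of the irreducible polynomial $2y^3+6y^2-1$. Lemma~\ref{lem:local} applies with $z=(1,6,1)$ and $x=(1/y,6y,y^2)$, and gives $\Lambda^3=\Sigma x=12y+3y^2\approx5.06$. The root $y\approx-2.942$ gives a conjugate close to $-9.34$.
\end{myexm}

\subsection{Case Study 2: A Grid with One Slippery Cell}
Consider a robot on a rectangular grid that can stay in place or move to any adjacent cell, as inside each region of the first case study of \cite{cly}. All actions are deterministic, so under every feasible task the optimal rate is the logarithm of a weak Perron number.

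Now make one interior cell slippery, with three actions. The first moves down reliably. The second moves up with probability $0.8$, and left or right with probability $0.1$ each. The third moves right with probability $0.8$, and up or down with probability $0.1$ each. The MDP is still steerable. The three actions span a triangle, and on the edge between the last two the ratios are $0$, $\frac18$, $8$ and $\infty$. So the MDP is wild. After this change to a single cell, safety tasks attain every algebraic number in $[1,\Lambda(\M)]$.

\section{Conclusion}\label{sec:8}
We showed that the optimal entropy rates of rational MDPs under almost-sure LTL tasks are exactly the logarithms of the real algebraic numbers $\lambda\geq1$. Tame MDPs yield exactly the dominant $\lambda$, whereas a single wild steerable MDP yields every algebraic $\lambda$ in its range. Three questions remain open. We have not determined the spectrum of an individual tame MDP, nor that of a wild MDP that is not steerable. We also give no bound on the length of the task in terms of the degree and height of $\lambda$.

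\appendix

\begin{proof}[\bf Proof of Lemma~\ref{lem:local}]
The function $H(q)+q\cdot\log z$ is strictly concave, so it has a unique maximizer $p$ on $\Pi$. The slope of $-y\log y$ at $0$ is infinite, so $p$ is positive on $D$. With $g=G_\Pi(z)$, the first-order condition reads
\[
q\cdot\log(z/p)\leq p\cdot\log(z/p)=\log g\quad\text{for all }q\in\Pi.
\]
This is \eqref{eq:kkt} for $x=gp$. A linear function that is maximized at $p$ is constant on the smallest face containing $p$, which gives the equality.

Conversely, let $x$ be as in the statement. For $q\in\Pi$, the weighted AM--GM inequality gives
\[
(z/q)^q=(z/x)^q(x/q)^q\leq\Sigma x=g,
\]
with equality at $q=x/g$. Finally, there are finitely many faces, and \eqref{eq:kkt} and its equality cases need only be checked at vertices. The vertices are rational, so these conditions are definable. The last assertion follows from (F2).
\end{proof}

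\begin{proof}[\bf Proof of Lemma~\ref{lem:eigen}]
Under any policy, the law of $X_{i+1}$ given $X_i=s$ lies in $\Delta_s$. So \eqref{eq:eigen} gives
\[
H(X_{i+1}\mid X_i)+\mathbb{E}\log z_{X_{i+1}}\leq\log\lambda+\mathbb{E}\log z_{X_i}.
\]
Also $H(X_0,\dots,X_k)\leq\sum_{i<k}H(X_{i+1}\mid X_i)$. Summing gives $H(X_0,\dots,X_k)\leq k\log\lambda+O(1)$. For the stationary policy that plays the maximizers, both inequalities are equalities, and the rate is $\log\lambda$.

For existence we use the theorem of Gaubert and Gunawardena \cite{gg}. Let $f$ be a monotone self-map of $\mathbb{R}_{>0}^S$ that is homogeneous of degree one. Draw an edge from $s$ to $t$ if $f_s(z)\to\infty$ when $z_t\to\infty$ and the other coordinates equal $1$. If this digraph is strongly connected, then $f$ has a positive eigenvector. For $f=(G_s)_s$ the digraph is the transition graph of $\M$. So \eqref{eq:eigen} is solvable when $\M$ is communicating, and (F2) gives an algebraic solution. By Lemma~\ref{lem:local} the maximizers use every possible transition, so their chain is irreducible.
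\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pro:product}]
Form the product of $\M$ with a deterministic Rabin automaton for $\varphi$ \cite{baier}. The state sequences of $\M$ and of the product determine each other. For each Rabin pair, delete the states that may be visited only finitely often, and list those maximal end components (MECs) of the remainder that contain an accepting state of the pair. Call the listed components $E_1,\dots,E_r$. By maximality, $E_j$ keeps every action whose successors all lie in $E_j$. So its action polytopes are copies of faces $\Delta_s[D]$. Let $\lambda_j$, $z^j$ and the chain $p^j$ of maximizers be given by Lemma~\ref{lem:eigen}. Call an MEC $C$ of the whole product \emph{good} if it contains some $E_j$, and let $h(C)$ be the largest corresponding $\log\lambda_j$.

Consider a policy that satisfies $\varphi$ w.p.1. Almost surely, the state-action pairs used infinitely often form an accepting end component \cite{baier}, which lies in some $E_j$. Let $C_\infty$ be the MEC containing it. Fix $\eta\in(0,1)$. Extend $p^j$ to a stochastic matrix on all product states, and mix it with the uniform matrix, with weight $\eta$, to obtain $q^j$. Put
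\[
c_k^j=-\sum_{i<k}\log q^j(X_i,X_{i+1}).
\]
Extend $z^j$ by $1$. Whenever an action of $E_j$ is played, \eqref{eq:kkt} shows that the conditional mean of
\[
-\log q^j(X_i,X_{i+1})+\log z^j_{X_{i+1}}-\log z^j_{X_i}
\]
is at most $\log\lambda_j-\log(1-\eta)$. By the strong law for bounded martingale differences, almost surely
\[
\limsup_k\min_jc_k^j/k\leq h(C_\infty)-\log(1-\eta).
\]
Gibbs' inequality, applied to the average of the $r$ path distributions defined by the $q^j$, gives
\[
H(X_0,\dots,X_k)\leq\log r+\mathbb{E}\min_jc^j_k.
\]
The variables $c_k^j/k$ are uniformly bounded. By the reverse Fatou lemma, and then letting $\eta\to0$, the entropy rate is at most $\mathbb{E}\,h(C_\infty)$.

Collapse each MEC to one state, keep the actions that can leave it, and add an action that stops there. Over all policies, the laws of the MEC in which the run ends form the convex hull of the stopping distributions of the deterministic stationary policies of this quotient \cite{dealfaro}. These distributions are rational. The laws supported on good MECs form a face of the hull, so $\mathbb{E}\,h(C_\infty)$ is maximized over that face at one of these distributions. Lift the corresponding policy to the product. Where it stops, move w.p.1 to the best $E_j$ in that MEC and follow $p^j$. Since $p^j$ is irreducible, this stationary policy satisfies $\varphi$ w.p.1. Its entropy rate is $\sum_j\pi_j\log\lambda_j$, where $\pi_j$ is the rational probability of being absorbed in the chosen $E_j$ \cite{chenhan,cly}. This meets the upper bound. Each $\lambda_j$ is algebraic by Lemma~\ref{lem:eigen}.
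\end{proof}

To finish the proof of Theorem~\ref{thm:tame}, we need to create denominators by single random actions.

\begin{mycla}\label{cla:radical}
Let $a>b\geq2$ be integers. There are $k\geq1$ and a rational probability vector $q$ with $2^{H(q)}=(a/b)^k$.
\end{mycla}
\begin{proof}
Let $p$ have $\lfloor a^i/b^{i+1}\rfloor$ atoms of mass $b^{i+1}/a^i$, and split the remaining mass into atoms of mass $a^{-i}$. The first atoms have total mass $w>1-b(b/a)^i$, and
\[
H(p)=i\log a-(i+1)w\log b.
\]
For large $i$, the rational number $(i+1)w-i$ is nonnegative. Write it as $u/v$ with integers $u\geq0$ and $v\geq1$. The product of $v$ copies of $p$ and the uniform distribution on $b^u$ points has entropy $vi\log(a/b)$.
\end{proof}

\begin{proof}[\bf Proof of the converse in Theorem~\ref{thm:tame}]
The case $\lambda=1$ is trivial, so let $\lambda>1$ be dominant. For some positive integer $N$, the number $N\lambda$ is weak Perron. By (F1), there are $j\geq1$ and a primitive nonnegative matrix $B$, with entries in $N^{-j}\mathbb{Z}$, whose spectral radius is $\rho=\lambda^j$. Choose a multiple $b\geq2$ of $N^j$ with $1+1/b<\rho$. By Claim~\ref{cla:radical}, $\nu:=(1+1/b)^k$ equals $2^{H(q)}$ for some $k$ and some rational $q$.

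Let $x$ be an entry of $B^m$, and put $l=\lceil m/k\rceil$. The denominator of $x$ divides $b^{kl}$, and the numerator of $\nu$ is coprime to $b$. So we can choose integers $d_l,\dots,d_1\in[0,b^k)$ one after another, each removing a factor $b^k$ from the denominator, to obtain
\[
x=d_0+\sum_{i=1}^ld_i\nu^i,\qquad d_0\in\mathbb{Z}.
\]
The sum is $O((1+1/b)^m)$. Since $B$ is primitive, $x$ is at least a positive constant times $\rho^m$ for large $m$. Fix $m\geq2$ so large that $d_0>0$ for every entry. Then every entry of $B^m$ is a sum of numbers $2^{H(q')}$, where each $q'$ is a point mass or a product of copies of $q$.

Build an MDP with one base state for each index of $B$. For each summand $2^{H(q')}$ of the entry $(s,t)$, give $s$ an action that moves according to $q'$ to new states. From each new state, a deterministic path of $jm-1$ steps leads to $t$. This MDP is communicating. The actions at each state have disjoint supports, so it is tame. For the same reason, the chain rule for entropy gives $G_s(z)=\sum_{q'}(z/q')^{q'}$, summed over the actions at $s$. Let $z$ be the Perron vector of $B$ on the base states, and let it equal $\lambda^{-i}z_t$ at a new state that is $i$ steps before $t$. Then $z$ satisfies \eqref{eq:eigen}, because $B^m$ has eigenvalue $\lambda^{jm}$. Lemma~\ref{lem:eigen} completes the proof.
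\end{proof}

\end{document}
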